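# Sharp Gap-Free Bounds for Coupled Nonlinear Dimensionality Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the scenario in which a combination of $p$ kernels, a rank-$r$ projection and a linear predictor are learned together, under a bound $\Lambda$ on the Ky Fan $r$-norm of the covariance operator. For the hypothesis set of Mohri, Rostamizadeh and Storcheus, with $m$ labeled and $u$ unlabeled points, we prove a Rademacher complexity bound of order
$$\sqrt{\frac{\Lambda\log(2p)}{m}}+\frac{\log(2p)}{\sqrt{m\min(m,u)}}.$$
It requires no eigengap and no lower bound on the mixture weights, and it contains neither $r$ nor $\log m$. Both terms are necessary, and the leading constant is asymptotically optimal. That hypothesis set discards the cross-covariances between base kernels, so we also analyze kernel PCA of the combined kernel itself. For $p\ge2$ and identical labeled and unlabeled samples of size $m\ge 2p^3$, we determine its worst-case complexity up to a universal constant. The rate is different: up to logarithms, $\Lambda$ is replaced by $\min\{1,\Lambda(1+p/r)\}$.

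## 1 Introduction

Many manifold learning methods are kernel PCA (KPCA) for a particular kernel (Ham et al., 2004). When the reduced features feed a classifier, it is natural to choose that kernel together with the classifier. How much does this freedom cost in generalization, and how much does the projection save?

Mohri, Rostamizadeh and Storcheus (2015a; see also 2015b), henceforth MRS, formalized the question and introduced a hypothesis set $H$, recalled in Section 2. Their main result (2015a, Theorem 3.3) states that if $u>m$ and $\sqrt m>2\kappa/\Delta_r$, then with probability at least $1-\delta$,
$$\widehat{\mathfrak R}_S(H)\le\frac1{\sqrt m}\left(\sqrt{2(\Lambda+\kappa)\log(2pm)}+\frac{8\kappa\nu\sqrt{\eta_0e\lceil\log p\rceil}}{\Delta_r}\right).\tag{1}$$
Here $\kappa=4(1+\sqrt{\log(2p/\delta)/2})$ and $\eta_0=23/22$. The quantity $\Delta_r$ is the smallest $r$-th population eigengap of a base kernel, and $\nu$ bounds the sum of the reciprocal mixture weights. Necessarily $\Delta_r\le1/r$ and $\nu\ge p^2$.

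The set $H$ is contained in the usual class for learning kernels. For $p\ge2$, the bound $\sqrt{\eta_0e\lceil\log p\rceil/m}$ of Cortes et al. (2010) therefore applies as well, and it is smaller than (1). Neither bound tends to zero with $\Lambda$, so neither shows a gain from projecting. The localized bounds of Kloft and Blanchard (2011) and Cortes et al. (2013) depend on the tails of the spectra, which the Ky Fan constraint does not control. Mosci et al. (2007) and Gottlieb et al. (2013) analyze dimensionality reduction for a fixed kernel or metric.

We show that projecting does gain a factor $\sqrt\Lambda$, with no assumption on the spectra. The proof never compares two eigenspaces, which is why no eigengap appears. We then turn to KPCA of the combined kernel, where the eigenvectors themselves rotate with the mixture weights. We are not aware of an earlier bound for that class that uses the Ky Fan constraint.

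Section 2 defines the two hypothesis sets. Section 3 contains the upper bounds, Theorems 3.3 and 3.9, and the resulting margin bounds. Section 4 gives the lower bounds, and Section 5 discusses their consequences and scope.

## 2 Learning scenario

The learner receives an i.i.d. labeled sample $S=((x_1,y_1),\dots,(x_m,y_m))$ and an independent i.i.d. unlabeled sample $U=(x'_1,\dots,x'_u)$ from the same marginal. The base kernels $K_1,\dots,K_p$ satisfy $K_k(x,x)\le1$ and have measurable feature maps $\phi_k$ into separable Hilbert spaces $\mathbb H_k$. Let $C_k=\mathbb E[\phi_k(x)\otimes\phi_k(x)]$, and let $C_{S,k}$ and $C_{U,k}$ be its empirical versions. For $\mu$ in $\Delta=\{\mu\ge0:\|\mu\|_1\le1\}$, put
$$\Phi_\mu(x)=(\sqrt{\mu_k}\,\phi_k(x))_{k\le p}\in\mathbb H=\textstyle\bigoplus_k\mathbb H_k.$$

For a positive semidefinite (PSD) operator $A$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros, let $\|A\|_{(j)}=\sum_{i\le j}\lambda_i$. By Ky Fan's principle, this is the maximum of $\operatorname{tr}(PA)$ over orthogonal projections $P$ of rank at most $j$. Let $P_r(A)$ be the spectral projection for the eigenvalues strictly larger than $\lambda_{r+1}$. It is the top-$r$ projection when $\lambda_r\ne\lambda_{r+1}$, as MRS assume.

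Fix $0<\Lambda\le1$; larger values impose no further constraint. With $C_{U,\mu}=\bigoplus_k\mu_kC_{U,k}$, the hypothesis set of MRS is
$$H=\{x\mapsto\langle w,P_r(C_{U,\mu})\Phi_\mu(x)\rangle:\|w\|\le1,\ \mu\in\mathcal M\},$$
$$\mathcal M=\Big\{\mu\in\Delta:\|C_{U,\mu}\|_{(r)}\le\Lambda,\ \textstyle\sum_k\mu_k^{-1}\le\nu\Big\}.$$
MRS obtain the orthogonal decomposition from a linear independence assumption on the kernels. We work in the direct sum from the start and do not need that assumption. We allow $\nu=\infty$, and our upper bounds concern the case of nonempty $\mathcal M$.

KPCA with the kernel $\sum_k\mu_kK_k$ uses instead the full operator $\widetilde C_{U,\mu}=\frac1u\sum_i\Phi_\mu(x_i')\otimes\Phi_\mu(x_i')$, of which $C_{U,\mu}$ is the block diagonal. The corresponding hypothesis set is
$$\widetilde H=\{x\mapsto\langle w,P_r(\widetilde C_{U,\mu})\Phi_\mu(x)\rangle:\|w\|\le1,\ \mu\in\widetilde{\mathcal M}\},\qquad\widetilde{\mathcal M}=\{\mu\in\Delta:\|\widetilde C_{U,\mu}\|_{(r)}\le\Lambda\}.$$

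For independent uniform signs $\sigma_n$, write $\widehat{\mathfrak R}_S(H)=\frac1m\mathbb E_\sigma\sup_{h\in H}\sum_n\sigma_nh(x_n)$. Its expectation over $S$, with $U$ fixed, is $\mathfrak R_m(H)$. We also use
$$Z_k=\frac1{\sqrt m}\sum_n\sigma_n\phi_k(x_n),\qquad A_k=\frac1m[K_k(x_i,x_j)]_{i,j\le m},\qquad A_\mu=\sum_k\mu_kA_k.$$
The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide universal constants only. We call a random variable $T\ge0$ *exponentially bounded* if $\Pr[T>t]\le e^{-t}$ for all $t\ge0$. By the union bound, the maximum of $p$ such variables has mean at most $\log(ep)$.

## 3 Generalization bound

We treat $H$ first and then $\widetilde H$. Two auxiliary proofs are deferred to the appendix.

Put $b_k(j)=\|C_k\|_{(j)}$ and $\hat b_k(j)=\|C_{U,k}\|_{(j)}$. Fix an ordered eigenbasis of the range of $C_{U,k}$, and let $P_{k,j}$ project onto its first $j$ vectors. Each $\mu\in\mathcal M$ determines integers $r_k=r_k(\mu)\ge0$ with
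$$P_r(C_{U,\mu})=\bigoplus_kP_{k,r_k},\qquad\sum_k\mu_k\hat b_k(r_k)\le\Lambda.$$
Taking the supremum over $w$ gives
$$\sqrt m\,\mathfrak R_m(H)=\mathbb E\sup_{\mu\in\mathcal M}\Big(\sum_k\mu_k\|P_{k,r_k}Z_k\|^2\Big)^{1/2}.\tag2$$
Define $\Lambda_*=\sup_{\mu\in\mathcal M}\sum_k\mu_kb_k(r_k)$ and $L=\log(2ep/\delta)$. The first lemma compares $\Lambda_*$ with $\Lambda$. Its variational treatment of eigenvalue sums follows Shawe-Taylor et al. (2005) and Blanchard et al. (2007).

**Lemma 3.1.** *For $\theta\in(0,1)$, with probability at least $1-\delta/2$ over $U$,*
$$(1-\theta)\Lambda_*\le\Lambda+\frac{2L}{\theta^2u}.$$

**Proof.** Let $Q$ project onto $j$ leading eigenvectors of $C_k$. Then $\hat b_k(j)\ge\frac1u\sum_i\|Q\phi_k(x_i')\|^2$, an average of independent $[0,1]$-valued variables with mean $b_k(j)$. By Chernoff's bound, with probability at least $1-e^{-t}$,
$$\hat b_k(j)\ge b_k(j)-\sqrt{2b_k(j)t/u}\ge(1-\theta/2)b_k(j)-t/(\theta u).$$
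Let $\gamma=2/(\theta^2u)$. For every $k$ and integer $i\ge1$, apply this with $t=\log(2p/\delta)+i$ to the least $j$ with $b_k(j)\ge i\gamma$, if there is one. The total failure probability is at most $\delta/2$. Outside that event, since $\hat b_k$ is nondecreasing,
$$b_k(j)\ge i\gamma\quad\Longrightarrow\quad\hat b_k(j)\ge(1-\theta)i\gamma-\frac{\log(2p/\delta)}{\theta u}.$$
This is trivially true for $i=0$ as well. Taking $i=\lfloor b_k(j)/\gamma\rfloor$ gives $(1-\theta)b_k(j)\le\hat b_k(j)+2L/(\theta^2u)$ for all $k$ and $j$. Set $j=r_k$, multiply by $\mu_k$ and sum. ∎

**Lemma 3.2.** *For every $U$,*
$$\mathfrak R_m(H)\le\big(\sqrt{2\log(ep)}+7\big)\sqrt{\frac{\Lambda_*}m}+\frac{5\log(ep)}m.$$

**Proof.** We use the following inequality of Bousquet (2002). Let $W$ be the supremum, over a separable class, of sums of $m$ i.i.d. centered terms that are bounded by $1$ and have variance at most $\lambda$. Then with probability at least $1-e^{-t}$,
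$$W\le\mathbb EW+\sqrt{2t(m\lambda+2\mathbb EW)}+t/3\le2\mathbb EW+\sqrt{2tm\lambda}+4t/3.$$
Fix $k$ and put $\lambda=b_k(1)$. The projection $P_{k,j}$ does not depend on $S$, so $\mathbb E\|P_{k,j}Z_k\|^2=\operatorname{tr}(P_{k,j}C_k)\le b_k(j)$. Hence, with probability at least $1-e^{-t}$ over $(S,\sigma)$,
$$\|P_{k,j}Z_k\|\le2\sqrt{b_k(j)}+\sqrt{2\lambda t}+\frac{4t}{3\sqrt m}.\tag3$$

We now make (3) uniform in $j$. Let $a=\sqrt\lambda+1/\sqrt m$. For $i\ge1$, let $j_i$ be the largest $j\le\operatorname{rank}C_{U,k}$ with $\sqrt{b_k(j)}\le ia$. Apply (3) to $j_i$ with $t+i$ in place of $t$. Since $\sum_{i\ge1}e^{-i}<1$, with probability at least $1-e^{-t}$ we have, for all $i$,
$$\|P_{k,j_i}Z_k\|\le(2+\sqrt2)ia+\sqrt{2\lambda t}+\frac{4t}{3\sqrt m}.$$
Given $j\ge1$, take $i=\lfloor\sqrt{b_k(j)}/a\rfloor+1$. Then $j\le j_i$, $\lambda\le b_k(j)$ and $ia\le2\sqrt{b_k(j)}+1/\sqrt m$. The projections are nested, so there is an exponentially bounded $T_k$ such that, for all $j$,
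$$\|P_{k,j}Z_k\|\le(7+\sqrt{2T_k})\sqrt{b_k(j)}+\frac{7/2+4T_k/3}{\sqrt m}.$$
Let $T=\max_kT_k$. By Minkowski's inequality, the supremum in (2) is at most $(7+\sqrt{2T})\sqrt{\Lambda_*}+(7/2+4T/3)/\sqrt m$. Conclude with $\mathbb ET\le\log(ep)$ and Jensen's inequality. ∎

Together the two lemmas give our replacement for (1).

**Theorem 3.3.** *Let $m,u,p,r\ge1$, $\nu\le\infty$ and $\eta\in(0,1]$. With probability at least $1-\delta$, both $\mathfrak R_m(H)$ and $\widehat{\mathfrak R}_S(H)$ are at most*
$$(1+\eta)\big(\sqrt{2\log(ep)}+7\big)\sqrt{\frac\Lambda m}+\frac{70\log(2ep/\delta)}{\eta\sqrt{m\min(m,u)}}.\tag4$$

**Proof.** Let $\theta=\eta/3$. For a class bounded by $1$, the variable $m\widehat{\mathfrak R}_S$ is self-bounding. Therefore $\widehat{\mathfrak R}_S\le\mathfrak R_m+\sqrt{2t\mathfrak R_m/m}+2t/(3m)$ with probability at least $1-e^{-t}$ (Boucheron et al., 2013, Section 3.3 and Theorem 6.12). So with probability at least $1-\delta/2$,
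$$\widehat{\mathfrak R}_S(H)\le(1+\theta)\mathfrak R_m(H)+L/(\theta m).$$
Insert Lemmas 3.1 and 3.2, and use
$$\frac{1+\theta}{\sqrt{1-\theta}}\le\min(1+\eta,\,1.64),\qquad\sqrt{2\log(ep)}+7\le8.42\sqrt L.$$
The term containing $\Lambda$ is at most the first term of (4). The others sum to at most $L/(\eta\sqrt{m\min(m,u)})$ times $1.64\cdot8.42\cdot3\sqrt2+20/3+3<70$. ∎

For $u\ge m$, the second term of (4) is of order $1/m$, whereas the second term of (1) is at least $p^2r/\sqrt m$ for $p\ge2$. The improvement also holds with the constants included. Under the hypotheses of (1), the inequality $L\le\kappa^2/8$ shows that (4) with $\eta=1$ is at most $9\kappa/\sqrt m$. For $p\ge2$ this is less than the second term of (1) alone. Once $\Lambda\gtrsim L/\min(m,u)$, and for fixed $\delta$, (4) also improves the bound of Cortes et al. (2010) by a factor of order $\sqrt\Lambda$.

We now turn to $\widetilde H$. Define $X_\mu:\mathbb R^m\to\mathbb H$ by $X_\mu\sigma=m^{-1/2}\sum_n\sigma_n\Phi_\mu(x_n)$, and let $G_\mu=X_\mu^*P_r(\widetilde C_{U,\mu})X_\mu$. Then
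$$\sqrt m\,\widehat{\mathfrak R}_S(\widetilde H)=\mathbb E_\sigma\sup_{\mu\in\widetilde{\mathcal M}}\sqrt{\sigma^\top G_\mu\sigma},\qquad0\preceq G_\mu\preceq A_\mu,\qquad\operatorname{rank}G_\mu\le r.\tag5$$
We need two elementary facts. The first is a standard Gaussian linearization, as in Hsu et al. (2012).

**Lemma 3.4.** *If $G$ is PSD, then $\sigma^\top G\sigma\le2\operatorname{tr}G+4\|G\|T$ for an exponentially bounded $T$. For $n$ PSD matrices of trace at most $a$ and norm at most $s$, we have $\mathbb E\max_G\sigma^\top G\sigma\le2a+4s\log n$.*

**Proof.** For $s\ge\|G\|$ and a standard Gaussian vector $g$,
$$\mathbb Ee^{\sigma^\top G\sigma/(4s)}=\mathbb Ee^{\langle g,G^{1/2}\sigma\rangle/\sqrt{2s}}\le\mathbb Ee^{g^\top Gg/(4s)}=\prod_i\Big(1-\frac{\lambda_i(G)}{2s}\Big)^{-1/2}\le e^{\operatorname{tr}G/(2s)}.$$
Markov's inequality gives the first claim. Summing over the $n$ matrices and using Jensen's inequality gives the second. ∎

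**Lemma 3.5.** *Let $G$ and $M$ be PSD, with $\operatorname{rank}G\le r$ and $G\preceq sI+M$ for some $s>0$. There is a PSD matrix $G'$ of rank at most $r$ and norm at most $s$ such that $G\preceq2G'+2M$.*

**Proof.** Let $R=s(sI+M)^{-1}$ and $G'=RGR$. Then $G\preceq2G'+2(I-R)G(I-R)$. Moreover $G'\preceq s^2(sI+M)^{-1}\preceq sI$ and $(I-R)G(I-R)\preceq M^2(sI+M)^{-1}\preceq M$. ∎

The next lemma is the central step. A direct union bound would multiply $\log|\mathcal G|$ by $\Lambda$. The lemma multiplies it by $\Lambda/r$, even though the matrices can have norm $\Lambda$. The proof uses the classical optimality property of the analytic center (Sonnevend, 1986).

**Lemma 3.6.** *For any $\Lambda>0$, let $\tau=\Lambda/r$ and $\mathcal C=\{\mu\in\Delta:\|A_\mu\|_{(r)}\le\Lambda\}$. Let $\mathcal G$ be a finite family of PSD matrices of rank at most $r$, each satisfying $G\preceq A_\mu$ for some $\mu\in\mathcal C$. Then*
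$$\mathbb E\max_{G\in\mathcal G}\sigma^\top G\sigma\lesssim(\Lambda+p\tau)\log(2p)+\tau\log|\mathcal G|.$$

**Proof.** The set $\mathcal C$ is compact and convex, and it contains a positive vector. Let $\bar\mu$ maximize $\sum_k\log\mu_k$ on it. First-order optimality gives
$$\sum_k\mu_k/\bar\mu_k\le p\qquad\text{for all }\mu\in\mathcal C.\tag6$$
Let $Q$ project onto $\min(r,m)$ leading eigenvectors of $A_{\bar\mu}$. Put $Q^\perp=I-Q$, $B_k=Q^\perp A_kQ^\perp$ and $B_\mu=\sum_k\mu_kB_k$. Then $\|B_{\bar\mu}\|\le\tau$, and $\|B_\mu\|_{(r)}\le\Lambda$ on $\mathcal C$. For each $G\in\mathcal G$, fix a corresponding $\mu$ and use $G\preceq2QGQ+2Q^\perp GQ^\perp$.

*The range of $Q$.* Since $\sum_k\mu_k\operatorname{tr}(QA_k)\le\Lambda$,
$$\sigma^\top QGQ\sigma\le\Lambda\max_k\frac{\sigma^\top QA_kQ\sigma}{\operatorname{tr}(QA_k)},$$
with $0/0=0$. By Lemma 3.4, the right side has mean at most $\Lambda(2+4\log p)$.

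*Decomposition on the complement.* Let $J=\lceil\log_2p\rceil$. For $1\le j\le J$, define
$$F_j=\{k:2^{j-1}<\mu_k/\bar\mu_k\le2^j\},\qquad N_j=2^{j-1}\sum_{k\in F_j}\bar\mu_kB_k,\qquad N=\sum_jN_j.$$
By (6), every other index has $\mu_k\le\bar\mu_k$, and
$$\sum_j2^{j-1}|F_j|\le p,\qquad\|N_j\|\le2^{j-1}\tau,\qquad N_j\preceq N\preceq B_\mu\preceq\tau I+2N.\tag7$$
Give level $j$ to the indices in $F_j$ and level $0$ to the rest. The levels sum to at most $p$, because $j\le2^{j-1}$. So at most $\binom{2p}p\le4^p$ patterns $(F_1,\dots,F_J)$ occur.

For each PSD matrix $M$, fix a truncation $[M]$ to its $r$ largest eigenvalues. If $\|M\|_{(r)}\le\Lambda$, then $[M]\preceq M\preceq\tau I+[M]$ and $\operatorname{tr}[M]\le\Lambda$. This applies to $N$ and to each $N_j$, so
$$Q^\perp GQ^\perp\preceq3\tau I+2[N],\qquad[N]\preceq J\tau I+\sum_j[N_j].$$
Applying Lemma 3.5 to each inequality gives
$$Q^\perp GQ^\perp\preceq2G'+8N'+8\sum_j[N_j].$$
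Here $G'$ and $N'$ have rank at most $r$, $\|G'\|\le3\tau$ and $\|N'\|\le J\tau$. The matrix $N'$ depends only on the pattern. If $p=1$, then $N=0$ and we take $N'=0$.

*The three terms.* Lemma 3.4 gives
$$\mathbb E\max\sigma^\top G'\sigma\le6\Lambda+12\tau\log|\mathcal G|,\qquad\mathbb E\max\sigma^\top N'\sigma\le2J\Lambda+4J\tau p\log4.$$
The matrix $[N_j]$ depends only on $(j,F_j)$, and
$$\sum_{j\le J}\sum_{F\ne\emptyset}(2p)^{-2|F|}\le\frac J{4p-1}\le1.$$
By Lemma 3.4 and a union bound with these weights, there is a single exponentially bounded $T$ such that, for every occurring pair $(j,F_j)$ with $F_j\neq\emptyset$,
$$\sigma^\top[N_j]\sigma\le2\Lambda+4\cdot2^{j-1}\tau\,\big(T+2|F_j|\log(2p)\big).$$
By (7), the sum over $j$ is at most $2J\Lambda+4p\tau(T+2\log(2p))$ for every pattern. Taking expectations and adding the terms proves the lemma. ∎

Let $\Lambda_S$ denote any positive number with $\|A_\mu\|_{(r)}\le\Lambda_S$ for all $\mu\in\widetilde{\mathcal M}$. When $U$ is the unlabeled copy of $S$, one can take $\Lambda_S=\Lambda$. The following two lemmas are proved in the appendix.

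**Lemma 3.7.** *There is a finite family $\mathcal G\subseteq\{G_\mu:\mu\in\widetilde{\mathcal M}\}$ with $\log|\mathcal G|\lesssim p\log(2pu)$ and*
$$\mathbb E\sup_{\mu\in\widetilde{\mathcal M}}\sigma^\top G_\mu\sigma\le\mathbb E\max_{G\in\mathcal G}\sigma^\top G\sigma+3\Lambda_S.$$

**Lemma 3.8.** *Let $n=\min(m,u)\ge5$. With probability at least $1-\delta$, one can take $\Lambda_S=4\Lambda+r\varepsilon$, where $\varepsilon\lesssim(\log(2p)\log^3n+\log(2/\delta))/n$.*

**Theorem 3.9.** *Define*
$$\Psi(\Lambda)=\Lambda\log(2p)+\min\Big\{\frac{p\Lambda}r\log(2pu),\ \log\Big(e+\frac{p\Lambda}r\Big)\Big\}.$$
*For all samples $S$ and $U$,*
$$\widehat{\mathfrak R}_S(\widetilde H)\lesssim\sqrt{\Psi(\Lambda_S)/m}.$$
*In particular, for i.i.d. samples of size at least $5$, $\widehat{\mathfrak R}_S(\widetilde H)\lesssim\sqrt{\Psi(4\Lambda+r\varepsilon)/m}$ with probability at least $1-\delta$.*

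**Proof.** Put $\tau=\Lambda_S/r$. By (5), it suffices to bound $\mathbb E\sup_\mu\sigma^\top G_\mu\sigma$. Lemma 3.7, and Lemma 3.6 with $\Lambda_S$ in place of $\Lambda$, give the bound with the first entry of the minimum.

For the second entry, let $a_k=\mu_k\|A_k\|$, so that $\sum_ka_k\le1$. Lemma 3.4 gives exponentially bounded $T_k$ with
$$\sigma^\top G_\mu\sigma\le\sigma^\top A_\mu\sigma\le2+4\sum_ka_kT_k.$$
Any $r$ or fewer of the $a_k$ sum to at most $\Lambda_S$: apply Ky Fan's principle to the span of leading eigenvectors of the corresponding $A_k$. Thus fewer than $r$ of the $a_k$ exceed $\tau$, and these sum to at most $\Lambda_S$. For $t\ge0$ it follows that
$$\sum_ka_kT_k\le\Lambda_S\max_kT_k+t+\tau\sum_k(T_k-t)_+.$$
The right side does not depend on $\mu$ and has mean at most $\Lambda_S\log(ep)+t+p\tau e^{-t}$. Take $t=\log(e+p\tau)$. The last claim follows from Lemma 3.8. ∎

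Both hypothesis sets depend only on $U$. Conditioning on $U$, we may apply the margin bound of Koltchinskii and Panchenko (2002) and Bartlett and Mendelson (2002). It says that the inequality below holds with probability at least $1-\delta$ when $B$ is the empirical Rademacher complexity. A union bound gives the following.

**Theorem 3.10.** *Fix $\rho>0$ and let $B$ be the quantity (4). With probability at least $1-2\delta$, every $h\in H$ has classification error*
$$R(h)\le\widehat R_{S,\rho}(h)+\frac{2B}\rho+3\sqrt{\frac{\log(2/\delta)}{2m}},$$
*where $\widehat R_{S,\rho}(h)$ is the fraction of sample points with $y_nh(x_n)\le\rho$. The same holds for $\widetilde H$, with $B$ the high-probability bound of Theorem 3.9.*

## 4 Lower bounds

MRS prove the lower bound $\sqrt{\Lambda/(2m)}$ using one kernel and identical samples. We first show that both terms of (4) are needed, and that this is so for independent random samples.

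Let $w(n,q)$ be the expected maximum absolute value of $q$ independent sums of $n$ uniform signs. The classical binomial tail estimates give $w(n,q)\gtrsim\min\{n,\sqrt{n\log(2q)}\}$. They also give $w(n,q)=(1+o(1))\sqrt{2n\log q}$ when $q\to\infty$ and $\log q=o(n)$.

**Theorem 4.1.** *Let $p\ge2$, $r\ge1$ and $0<\Lambda\le1$.*

*(a) If $\nu\ge2p^2$, there are kernels and a distribution such that, for every $U$,*
$$\mathfrak R_m(H)\ge\sqrt{(1-p^2/\nu)\Lambda}\ \frac{w(m,p)}m.$$
*This is $\gtrsim\sqrt{\Lambda\log(p)/m}$ when $m\ge\log p$.*

*(b) If $\nu\ge4p^2/\Lambda$ and $8\le\log p\le u\le2m$, there are kernels and a distribution such that $\mathbb E_U\mathfrak R_m(H)\gtrsim\log(p)/\sqrt{mu}$.*

**Proof.** In both parts, $x\in[-1,1]^p$ has independent symmetric coordinates and $\phi_k(x)$ is its $k$-th coordinate.

(a) Let the coordinates be $\pm\sqrt\Lambda$, and put $\alpha=p^2/\nu\le1/2$. Given $k$, take $\mu_k=1-\alpha$ and all other weights equal to $\alpha/p$. Then $\sum_l\mu_l^{-1}\le(1+p(p-1))/\alpha\le\nu$ and $\operatorname{tr}C_{U,\mu}\le\Lambda$, so $\mu\in\mathcal M$. Block $k$ carries the unique largest eigenvalue. Hence $\pm\sqrt{1-\alpha}\,\phi_k\in H$ for every $k$, which gives the claim.

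(b) Let $\pi=\log(p)/(4u)$. Each coordinate is *large*, equal to $\pm1$, with probability $\pi$, and equals $\pm\sqrt\Lambda$ otherwise. The set $\mathcal M$ is always nonempty, since it contains the vector with all weights $\Lambda/p$. Put $n=\lfloor m\pi\rfloor$. As $m\pi\ge\log(p)/8\ge1$, we have $n\ge m\pi/2\ge\log(p)/16$.

Call $k$ *good* if coordinate $k$ is never large on $U$ and is large at least $n$ times on $S$. A binomial variable is at least the integer part of its mean with probability at least $1/2$. Since $(1-\pi)^u\ge p^{-1/2}$, the indices are independently good with probability at least $1/(2\sqrt p)$. So with probability at least $1/2$, there are at least $\lfloor\sqrt p/2\rfloor$ good indices.

For good $k$, take $\mu_k=1/2$ and all other weights equal to $\Lambda/(4p)$. This vector is in $\mathcal M$, and block $k$ carries the unique largest eigenvalue. Hence $\pm\phi_k/\sqrt2\in H$. Condition on which entries are large, and use Jensen's inequality to discard all but $n$ large entries of each good coordinate. This gives
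$$\mathbb E_U\mathfrak R_m(H)\gtrsim\frac{w(n,\lfloor\sqrt p/2\rfloor)}m\gtrsim\frac{\sqrt{n\log p}}m\gtrsim\frac{\log p}{\sqrt{mu}}.\qquad∎$$

Suppose that $p\to\infty$, $\nu/p^2\to\infty$ and $\log p=o(\Lambda\min(m,u))$, with $\delta$ fixed. Letting $\eta\to0$ slowly, the upper bound (4) and the lower bound (a) both equal $(1+o(1))\sqrt{2\Lambda\log(p)/m}$. The leading constant in Theorem 3.3 is therefore optimal.

The next theorem shows that every part of $\Psi$ is needed, including the factor $\log u$. As in the lower bound of MRS, the two samples coincide.

**Theorem 4.2.** *Let $p\ge2$, $r\ge1$, $0<\Lambda\le1$ and $m=u\ge2p^3$. There are kernels and a sample $S$, with $U$ its unlabeled copy, such that $\widehat{\mathfrak R}_S(\widetilde H)\gtrsim\sqrt{\Psi(\Lambda)/m}$.*

**Proof.** Put $\tau=\Lambda/r$, and let the sample consist of the $m$ points of the input space. Any PSD matrices $A_k$ with diagonal entries at most $1/m$ define admissible kernels. If $A_\mu$ has a simple largest eigenvalue $\lambda$ with unit eigenvector $z$, then $G_\mu\succeq\lambda zz^\top$, so
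$$\sqrt{\sigma^\top G_\mu\sigma}\ge\sqrt\lambda\,\langle z,\sigma\rangle.\tag8$$

*First construction.* Take orthonormal vectors $v_0,\dots,v_p\in\mathbb R^m$ with entries bounded by $\sqrt{2/m}$. Normalized rows of a Hadamard matrix of order in $(m/2,m]$, padded with zeros, will do. For an integer $1\le s\le p/2$, put $a_k=v_k+v_0/\sqrt s$ and $A_k=a_ka_k^\top/8$. Let $\mu=\alpha\mathbf 1_F$, where $|F|=s$ and $\alpha=\min\{1/s,\Lambda/\min(r,s)\}$.

The Gram matrix of $(a_k)_{k\in F}$ is $I+\mathbf 1\mathbf 1^\top/s$. Thus $A_\mu$ has rank $s$ and simple largest eigenvalue $\alpha/4$, with unit eigenvector $\sum_{k\in F}a_k/\sqrt{2s}$. In particular $\mu\in\widetilde{\mathcal M}$.

Sudakov minoration for Bernoulli processes (Talagrand, 1993) states that $q$ vectors $v$ with pairwise distances at least $1$ and entries bounded by $b$ satisfy $\mathbb E\max_v\langle v,\sigma\rangle\gtrsim\min\{\sqrt{\log q},1/b\}$. Form $s$ disjoint groups of $\lfloor p/s\rfloor$ indices, and let $F$ contain a maximizer of $\langle v_k,\sigma\rangle$ from each group. By (5) and (8),
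$$m\,\widehat{\mathfrak R}_S(\widetilde H)^2\gtrsim\alpha s\log\lfloor p/s\rfloor.$$
For $s=1$ this is $\Lambda\log p$. If $p\tau\ge4$, the choice $s=\lceil1/\tau\rceil\le p/2$ gives $\alpha s=1$ and a bound of order $\log(e+p\tau)$. The better of these two choices proves the theorem when $p\tau\ge4$. When $p\tau<4$, it remains to obtain a bound of order $\min\{1,p\tau\log(2pm)\}$.

*Second construction.* We make each of $p-1$ weights encode about $\log m$ signs of the leading eigenvector. Put
$$q=p-1,\qquad b=\lfloor\log_4(m/p^2)\rfloor\ge1,\qquad\ell=2^b,\qquad d=qb.$$
Then $d\gtrsim p\log(2pm)$ and $q\ell(d+1)\le p^24^b/2\le m/2$. Among the $m$ coordinates we can therefore choose the following disjoint blocks:

- $d+1$ main blocks, each of size $\lfloor m/(2d+2)\rfloor\ge m/(4d+4)$;
- auxiliary blocks indexed by $(g,j)\in[q]\times[\ell]$, each of size $d+1$.

Let the isometry $V_0:\mathbb R^{d+1}\to\mathbb R^m$ send the basis $e_0,\dots,e_d$ to the normalized indicators of the main blocks. Divide $e_1,\dots,e_d$ into $q$ groups of size $b$, and list the sign vectors supported on group $g$ as $s_{g,1},\dots,s_{g,\ell}$.

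Put $\lambda=\min\{\tau,1/(8d+8)\}$ and $\zeta=1/(2q\ell^2m)$. The matrix $[(1-\zeta jt)^{-1}]_{j,t\le\ell}$ is a Cauchy matrix with rescaled rows, so it is invertible. Hence there are symmetric matrices $R_{g,j}$ such that, for all $g$ and $t$,
$$\sum_{j\le\ell}\frac{R_{g,j}}{1-\zeta jt}=e_0s_{g,t}^\top+s_{g,t}e_0^\top+(\text{a multiple of }I).$$
Adding a large multiple of $I$ to each $R_{g,j}$ makes them PSD and preserves this form. Let $V$ be $V_0$ with the rows in block $(g,j)$ replaced by $\beta R_{g,j}^{1/2}$, where $\beta>0$. Define $A_1=VV^\top/(4d+4)$. Let $A_{1+g}$ be diagonal, equal to $2q\ell\lambda\zeta j$ on block $(g,j)$ for each $j$, and zero elsewhere. For small $\beta$, all diagonal entries are at most $1/m$.

Given $s\in\{\pm1\}^d$, write $s=\sum_gs_{g,t_g}$ and set $\mu_{1+g}=t_g/(2q\ell)$. These weights sum to at most $1/2$. The diagonal matrix $D=I-\lambda^{-1}\sum_g\mu_{1+g}A_{1+g}$ equals $1-\zeta jt_g\ge1/2$ on block $(g,j)$, and $1$ elsewhere. Therefore, for some scalar $a$,
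$$W:=V^\top D^{-1}V=I+\beta^2\sum_{g,j}\frac{R_{g,j}}{1-\zeta jt_g}=aI+\beta^2(e_0s^\top+se_0^\top).$$
The largest eigenvalue $\omega$ of $W$ is simple and at least $1$, with eigenvector $y_s=(e_0+s/\sqrt d)/\sqrt2$. Set $\mu_1=(4d+4)\lambda/\omega\le1/2$. Then
$$\lambda I-A_\mu=\lambda D^{1/2}\big(I-\omega^{-1}D^{-1/2}VV^\top D^{-1/2}\big)D^{1/2}.$$
The matrices $D^{-1/2}VV^\top D^{-1/2}$ and $W$ have the same nonzero eigenvalues. So $\lambda I-A_\mu$ is PSD, and its kernel is spanned by $D^{-1}Vy_s$. Thus $\lambda$ is the simple largest eigenvalue of $A_\mu$, and $\mu\in\widetilde{\mathcal M}$ because $r\lambda\le\Lambda$.

As $\beta\to0$, the vector $D^{-1}Vy_s$ tends to the unit vector $V_0y_s$, for each of the finitely many $s$. By Khintchine's inequality,
$$\mathbb E\max_s\langle V_0y_s,\sigma\rangle=\frac1{\sqrt{2d}}\sum_{i=1}^d\mathbb E|\langle V_0e_i,\sigma\rangle|\ge\frac{\sqrt d}2.$$
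For small enough $\beta$, (5) and (8) give $m\,\widehat{\mathfrak R}_S(\widetilde H)^2\ge\lambda d/5\gtrsim\min\{1,p\tau\log(2pm)\}$. ∎

The second construction is finely tuned to the sample. The factor $p/r$, however, also appears under random sampling.

**Proposition 4.3.** *There is a universal $c_0$ with the following property. For $p\ge2$, $u\ge c_0p$ and any $m$, $r$ and $\Lambda\le1$, there are kernels and a distribution such that, with probability at least $1/2$ over $U$,*
$$\mathfrak R_m(\widetilde H)\gtrsim\sqrt{\min\{1,p\Lambda/r\}/m}.$$

**Proof.** Let $s=\lfloor p/2\rfloor$, let $x=(\xi_0,\dots,\xi_p)$ be uniform on $\{\pm1\}^{p+1}$, and put $\phi_k(x)=(\xi_k+\xi_0/\sqrt s)/2$. For $|F|=s$, the covariance of $(\phi_k)_{k\in F}$ is $\frac14(I+\mathbf 1\mathbf 1^\top/s)$. Its largest eigenvalue is $1/2$, and any others equal $1/4$.

The vector $(\phi_k)_{k\le p}$ is subgaussian with a universal constant. For large $c_0$, its empirical covariance is therefore within any prescribed constant of its covariance in operator norm, with probability at least $1/2$ (Vershynin, 2018, Theorem 4.7.1). On that event, Weyl's inequality and the Davis–Kahan theorem apply to all $F$ at once. Each empirical submatrix has a simple largest eigenvalue, at most $1$, with a unit eigenvector within $1/10$ of $\mathbf 1_F/\sqrt s$. In particular $\alpha\mathbf 1_F\in\widetilde{\mathcal M}$ for $\alpha=\min\{1/s,\Lambda/r\}$.

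Form $s$ disjoint pairs of indices, and let $F$ select the larger $Z_k$ in each. Khintchine's inequality gives $\mathbb E\max(Z_1,Z_2)=\frac12\mathbb E|Z_1-Z_2|\ge\frac14$. Also $\mathbb E\|(Z_k)_k\|\le\sqrt p\le\sqrt{3s}$. Hence $\sqrt m\,\mathfrak R_m(\widetilde H)\ge\sqrt{\alpha s}\,(1/4-\sqrt3/10)$, and $\alpha s\ge\min\{1,p\Lambda/r\}/3$. ∎

## 5 Discussion

MRS motivate the constraint $\sum_k\mu_k^{-1}\le\nu$ by the instability of spectral projections when the eigengap is small. Theorem 3.3 shows that this instability does not harm generalization in $H$. An empirical eigenspace may be far from the population one, but it cannot capture more population variance. The constraint can thus be dropped, which permits sparse mixtures and leaves $\Lambda$ as the only constraint parameter in the complexity penalty.

Keeping the cross-covariances changes the picture. In $H$, the weights select among fixed eigenvectors, while in $\widetilde H$ they can steer an eigenvector toward the noise. By Theorem 3.9, this costs only a constant factor when $r\gtrsim p\log(2pu)/\log(2p)$ and $\Lambda\gtrsim r\varepsilon$. By Proposition 4.3, it can cancel the whole factor $\sqrt\Lambda$ when $r\le p\Lambda$.

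Our lower bounds concern Rademacher complexity, not minimax classification error. For $\widetilde H$, the match up to constants is a worst case over samples. For i.i.d. samples with $u\ge c_0p$, $\Lambda\gtrsim r\varepsilon$ and $p\geq r$, Proposition 4.3 matches Theorem 3.9 only up to logarithmic factors.

## 6 Conclusion

Once $\min(m,u)\gtrsim\log(2p)/\Lambda$ and $\nu\ge2p^2$, the worst-case complexity of the hypothesis set of MRS is of order $\sqrt{\Lambda\log(2p)/m}$, whatever the rank and the eigengaps. For KPCA of the combined kernel, the corresponding rate is $\sqrt{\Psi(\Lambda)/m}$, and the price of learning the eigenvectors is governed by $p\Lambda/r$.

## A Proof of Lemma 3.7

The projection is discontinuous in $\mu$, so a grid on the weights does not suffice. We count sign conditions instead, in the spirit of Goldberg and Jerrum (1995) and Bartlett et al. (2022).

We use the following fact. Given $s$ real polynomials of degree at most $d$ in $(\theta,z)\in\mathbb R^p\times\mathbb R$, there is a partition of $\mathbb R^p$ into $(2sd)^{O(p)}$ cells with this property: over each cell there are finitely many functions $\xi_1<\xi_2<\cdots$ such that every polynomial has constant sign on each graph $z=\xi_i(\theta)$ and on each band that the graphs delimit. This is one projection step of cylindrical decomposition. The cells are the connected components of the sign conditions of $(2sd)^{O(1)}$ polynomials of degree $O(d^2)$ in $\theta$ (Basu et al., 2006, Theorem 5.16 and Section 11.1; the components are counted in Chapter 7).

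Let $\mathbb V_k=\operatorname{span}\{\phi_k(x_i'):i\le u\}$. The space $\mathbb V=\bigoplus_k\mathbb V_k$ contains the range of every $\widetilde C_{U,\mu}$ and has dimension $n\le pu$. We may assume $n\ge1$. Put $\beta_k=\sup_{\mu\in\widetilde{\mathcal M}}\mu_k$, and write $\mu_k=\beta_k\theta_k^2$ with $\theta\in[0,1]^p$. In an orthonormal basis of $\mathbb V$, the operator $\widetilde C_{U,\mu}$ is a matrix $M(\theta)$ with entries quadratic in $\theta$. Let $\chi(\theta,z)=\det(zI-M(\theta))$ and $\gamma=1/(pu)$.

Let $P_\lambda$ be the eigenprojection of an eigenvalue $\lambda$. The identity $\operatorname{adj}(zI-M)=\chi\sum_\lambda P_\lambda/(z-\lambda)$ shows that, if $\lambda$ has multiplicity $l$,
$$P_\lambda=\frac{l\,\partial_z^{l-1}\operatorname{adj}(zI-M)}{\partial_z^l\chi}\bigg|_{z=\lambda}.\tag9$$
Apply the fact above to the polynomials $z$, $\chi$, $\partial_z^l\chi$ and
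$$l\,\partial_z^{l-1}\operatorname{adj}(zI-M)_{ab}-g\,\partial_z^l\chi,$$
where $l,a,b\in[n]$ and $g$ runs through a grid of $[-1,1]$ with mesh $\gamma/n^2$. This yields $(2pu)^{O(p)}$ cells.

Since $\chi$ is monic in $z$, it cannot vanish on a band. On each cell, the distinct eigenvalues are therefore a fixed subset of the $\xi_i$, with constant multiplicities and signs. By (9), each entry of each eigenprojection varies by at most $\gamma/n^2$ on the cell. The projection $P_r(M(\theta))$ is the sum of a fixed selection of at most $n$ of them, so it varies by at most $\gamma$ in operator norm.

Intersect the cells with a grid of mesh $\gamma$ on $[0,1]^p$, which leaves $(2pu)^{O(p)}$ pieces. Form $\mathcal G$ by choosing one feasible $\mu$ in each piece that contains one. Let $E_\theta$ multiply block $k$ by $\theta_k$, and put $Y=(\sqrt{\beta_k}P_{\mathbb V_k}Z_k)_k$. Then
$$\sigma^\top G_\mu\sigma=\langle Y,E_\theta P_r(M(\theta))E_\theta Y\rangle,$$
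which varies by at most $3\gamma\|Y\|^2$ on each piece. Finally, $\beta_k\|A_k\|\le\Lambda_S$ and $\|C_{S,k}\|=\|A_k\|$, so
$$\mathbb E_\sigma\|Y\|^2=\sum_k\beta_k\operatorname{tr}(P_{\mathbb V_k}C_{S,k})\le pu\,\Lambda_S=\Lambda_S/\gamma.\qquad∎$$

## B Proof of Lemma 3.8

We use Lemma 8(i) and Theorem 14 of Rakhlin et al. (2017), which build on Srebro et al. (2010). Let $\mathcal F$ be a class of $[0,1]$-valued functions whose empirical Rademacher complexity is at most $\mathfrak r$ on every sample of size $N\ge5$. With probability at least $1-\delta/2$, for all $f,f'\in\mathcal F$, the population mean and the empirical mean of $(f-f')^2$ are each at most twice the other plus
$$O\Big(\mathfrak r^2\log^3N+\frac{\log(2/\delta)+\log\log N}N\Big).$$

Take $\mathcal F=\{(1+\langle w,\Phi_\mu(\cdot)\rangle)/2:\|w\|\le1,\ \mu\in\Delta\}$ and $f'=1/2$. By Lemma 3.4, we may take $\mathfrak r^2=(2+4\log p)/N$. Apply the result once to $S$ and once to $U$. With probability at least $1-\delta$, for all $\mu\in\Delta$ and all unit vectors $w$,
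$$\frac1m\sum_{i\le m}\langle w,\Phi_\mu(x_i)\rangle^2\le\frac4u\sum_{i\le u}\langle w,\Phi_\mu(x_i')\rangle^2+\varepsilon.$$
Equivalently, $X_\mu X_\mu^*\preceq4\widetilde C_{U,\mu}+\varepsilon I$. The operators $X_\mu X_\mu^*$ and $A_\mu=X_\mu^*X_\mu$ have the same nonzero eigenvalues. Ky Fan's principle then gives $\|A_\mu\|_{(r)}\le4\Lambda+r\varepsilon$ for all $\mu\in\widetilde{\mathcal M}$. ∎
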